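# Optimal Factors and Space Trade-offs for Maximum Coverage in Random-Arrival Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

*Maximum coverage* asks for $k$ out of $m$ given subsets of $\{1,\dots,n\}$ with the largest union. Warneke, Choudhury and Wirth (ESA 2023) studied this problem on randomly ordered streams. They gave a $(1-1/e-\varepsilon-o(1))$-approximation in $\tilde O(k^2\varepsilon^{-3})$ space for set-streaming, and an $\Omega(m^{1-\delta})$ space lower bound for edge-streaming. Later work made the first space bound linear in $k$, but exponential in $1/\varepsilon$.

We improve on the state of the art in both models. Algorithms report set IDs, and running time is unrestricted unless stated.

- For random-arrival set-streaming and every $k$, one pass and $\tilde O(k\varepsilon^{-5})$ space give an expected factor of $1-(1-1/k)^k-\varepsilon$. For each fixed $k$, this is optimal in $o(m)$ space, up to $\varepsilon$. A polynomial-time algorithm achieves $1-1/e-\varepsilon-O(k^{-1/2})$ in $\tilde O(k\varepsilon^{-2})$ space.
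- For edge-streaming with $\alpha\le1/2$ and $k\le\alpha^4m/1000$, the single-pass space complexity of finding an $\alpha$-approximation with probability 0.9 is $\tilde\Theta(\alpha^3m+\alpha^2m/k)$. This holds for both random and arbitrary arrival.

**Keywords and phrases** Maximum Coverage, Streaming Algorithm, Random Arrival, Local Search, Information Complexity

## 1 Introduction

An instance of maximum coverage consists of $m$ subsets of $[n]$ and an integer $k\le m$. The *coverage* of a collection of sets is the size of its union, and OPT is the largest coverage of $k$ sets. The offline greedy algorithm covers at least $c_k\cdot\mathrm{OPT}$ elements, where
$$c_k:=1-(1-1/k)^k>1-1/e.$$

A *set stream* presents one whole set at a time. An *edge stream* presents each set-element pair exactly once. Under *random arrival*, these items come in uniformly random order. We ask two questions about this setting. Can one low-space pass over a set stream match the greedy guarantee for every $k$? How does the space needed for an edge stream depend jointly on $k$ and the approximation factor?

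Throughout, the algorithm knows $n$, $m$ and $k$, and returns at most $k$ IDs from $[m]$ at the end of the stream. Sets may be empty or equal to one another. A multi-pass algorithm sees the same order in each pass. Space is measured in bits, and $\tilde O(\cdot)$ hides factors polylogarithmic in $n$, $m$ and $1/\varepsilon$.

### 1.1 Related work

**Set-streaming.** For arbitrary arrival, McGregor and Vu [19] obtained a factor of $1/2-\varepsilon$ in $\tilde O(k\varepsilon^{-3})$ space, and $1/2$ is the low-space limit as $k$ grows [13]. For constant $k$, McGregor and Vu also showed that beating $c_k$ takes $\Omega(m)$ space, even under random arrival.

Warneke et al. [21] approached $1-1/e$ under random arrival by subsampling the universe and running the submodular maximisation algorithm of Liu et al. [17]. That algorithm's guarantee loses $O(\varepsilon+\varepsilon^{-1}\sqrt{\log k/k})$, so it needs large $k$. Chakrabarti, McGregor and Wirth [10] adapted the algorithm of Agrawal et al. [2] to use space linear in $k$, with exponential dependence on $1/\varepsilon$.

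**Edge-streaming.** Bateni et al. [4] achieve any fixed factor below $1-1/e$, with high probability, in $\tilde O(m)$ space. Indyk and Vakilian [16] report an $\alpha$-approximation in $\tilde O(\alpha^2m+k)$ space, and prove an arbitrary-arrival lower bound of $\Omega(\alpha^2m)$ using $k=1$. Warneke et al. [21] proved a random-arrival bound of $\Omega(m^{1-\delta})$ for $k=1$ and fixed $\alpha,\delta>0$.

For $k=1$, that bound can be sharpened with known results on robust set disjointness [9] and the needle problem [18, 7]. Our main contribution in this model is the dependence on $k$.

**Table 1** Single-pass bounds for reporting a solution.

| Stream | Arrival | Factor | Space | Ref. |
|---|---|---|---|---|
| Set | Random | $1-1/e-\varepsilon-o(1)$ | $\tilde O(k^2\varepsilon^{-3})$ | [21] |
| Set | Random | $1-1/e-\varepsilon$ | $\tilde O(k)\cdot2^{\mathrm{poly}(1/\varepsilon)}$ | [10] |
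| Set | Random | $c_k-\varepsilon$ | $\tilde O(k\varepsilon^{-5})$ | **Here** |
| Set | Random | $1-1/e-\varepsilon-12/\sqrt k$ | $\tilde O(k\varepsilon^{-2})$ | **Here** |
| Edge | Arbitrary | $\alpha\le1/2$ | $\tilde O(\alpha^2m+k)$ | [16, 4] |
| Edge | Random | fixed $\alpha$, with $k=1$ | $\Omega(m^{1-\delta})$ | [21] |
| Edge | Random | $\alpha\ge1000k/m$ | $\Omega(\alpha^3m+\alpha^2m/k)$ | **Here** |
| Edge | Arbitrary | $\alpha\le1/2$ | $\tilde O(\alpha^3m+\alpha^2m/k+k/\alpha)$ | **Here** |

### 1.2 Our contributions

**Set-streaming.** Our first result determines the best low-space factor for each $k$. For example, it is $3/4$ when $k=2$.

▶ **Theorem 1.** *For all $k\ge1$ and $\varepsilon\in(0,1)$, a single-pass random-arrival set-streaming algorithm achieves an expected factor of $c_k-\varepsilon$ in $\tilde O(k\varepsilon^{-5})$ space. For fixed $k\ge2$ and $\varepsilon>0$, an expected factor of $c_k+\varepsilon$ requires $\Omega(m)$ space.*

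The second sentence is essentially due to McGregor and Vu [19]. We include a proof that applies to in-expectation guarantees. The algorithm ends with a search whose running time is exponential in $k$. For large $k$, a different algorithm avoids this search and uses less space.

▶ **Theorem 2.** *For all $k\ge1$ and $\varepsilon\in(0,1)$, a polynomial-time, single-pass random-arrival set-streaming algorithm achieves an expected factor of $1-1/e-\varepsilon-12/\sqrt k$ in $\tilde O(k\varepsilon^{-2})$ space.*

**Edge-streaming.** We remove the loss of $\delta$ from the lower bound of [21], and allow $\alpha$, $k$ and the number of passes to vary.

▶ **Theorem 3.** *Let $0<\alpha\le1$ and $1\le k\le\alpha m/1000$. A $p$-pass algorithm that returns an $\alpha$-approximate solution with probability at least 0.9 on random-arrival edge streams needs $\Omega((\alpha^3m+\alpha^2m/k)/p)$ space. For $k=1$, this holds even for outputting a number in $[\alpha\,\mathrm{OPT},\mathrm{OPT}]$.*

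▶ **Theorem 4.** *For $0<\alpha\le1/2$, a single-pass algorithm with unrestricted running time returns an $\alpha$-approximate solution with probability at least 0.9 on arbitrary-arrival edge streams, using $\tilde O(\alpha^3m+\alpha^2m/k+k/\alpha)$ space.*

For $\alpha\le1/2$ and $k\le\alpha^4m/1000$, the single-pass bounds match up to polylogarithmic factors. In this range, Theorem 4 improves on [16] by a factor of $\min\{k,1/\alpha\}$, again up to such factors.

## 2 Matching Greedy for Set-Streaming

We first reduce to instances with a small, approximately known optimum. We then give two algorithms for such instances, FILTER and PACE.

### 2.1 Preliminaries: Subsampling

We use a tail bound of Bellare and Rompel [5]. Let $r\ge4$ be even, and let $X$ be a sum of $r$-wise independent $[0,1]$-valued variables with $\mathbb EX=\mu$. Then
$$\mathbb P[|X-\mu|\ge d]\le8\left(\frac{r\mu+r^2}{d^2}\right)^{r/2}.\tag{1}$$

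A *$(c,\delta)$-subroutine* receives a number $v\ge1$ and a randomly ordered set stream. It returns a *score* $Z\ge0$ and a distribution over solutions whose expected coverage is at least $Z$. If $v\ge\mathrm{OPT}$, it must also satisfy $\mathbb EZ\ge c\cdot\mathrm{OPT}-\delta v$ and use at most $s(v)$ space, where $s$ is nondecreasing. The following is a version of the subsampling technique of [19, 21].

▶ **Lemma 5.** *A $(c,\delta)$-subroutine yields an algorithm with expected factor $c-4\delta-6\varepsilon$ and space $\tilde O(s(2L)+k)$, where $L=\tilde O(k\varepsilon^{-2})$. Polynomial running time is preserved.*

**Proof.** Take a sufficiently large even $r=O(k\log(mn/\varepsilon))$, and let $L$ be $8r/\varepsilon^2$ rounded up to a power of two. For each $z\in\{1,2,4,\dots\}$ below $2n$, sample the elements $r$-wise independently at rate $\nu_z=\min\{1,L/z\}$. Run the subroutine on this sample with $v=2\nu_zz\le2L$. A run that exceeds $s(2L)$ space is stopped and scores 0. Draw the output from the run maximising $Z_z/\nu_z-\varepsilon z$.

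Consider a collection with coverage $D\le\mathrm{OPT}$ and sampled coverage $D'$. By (1),
$$|D'/\nu_z-D|\le\varepsilon\max\{z,\mathrm{OPT}\}$$
except with probability $8\cdot2^{-r}$. With probability $1-\varepsilon$, this holds for every $z$ and every collection of at most $k$ sets. Fix such samples. The output then has expected coverage at least $\max_z(Z_z/\nu_z-\varepsilon z)-\varepsilon\,\mathrm{OPT}$.

For the guess $z\in[\mathrm{OPT},2\,\mathrm{OPT})$, the sampled optimum lies between $\nu_z(\mathrm{OPT}-\varepsilon z)$ and $v$. Hence
$$\mathbb E[Z_z/\nu_z-\varepsilon z]\ge c(\mathrm{OPT}-\varepsilon z)-2\delta z-\varepsilon z\ge(c-4\delta-4\varepsilon)\,\mathrm{OPT}.$$
Bad samples cost at most a further $\varepsilon\,\mathrm{OPT}$. ◀

### 2.2 Filtering with a truncated logarithm

FILTER learns distributions over sets from a short prefix, and then stores the later sets that would improve them. We show that the optimal sets it does not store can be replaced by random draws from one of these distributions.

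Learning a filter from a prefix is an established approach, used for matchings by Bernstein [6] and for submodular functions by Buchbinder et al. [8]. Our updates are Frank–Wolfe steps on an auxiliary potential, in the spirit of non-oblivious local search [14] and local search for proportional approval voting [3]. The factor $c_k$ comes from the particular potential and from Lemma 6.

For $k=1$ it suffices to remember the ID and size of the largest set. So assume $k\ge2$ and $\varepsilon\le1/3$, and put $\beta=1-c_k\in[1/4,1/e)$.

**Scales.** We do not know how many optimal sets will need replacing, so we use $I=O(\log k)$ scales. Let $b_0=0$ and $b_1=1$. While $b_i<k-1$, let $b_{i+1}=\min\{k-1,\lceil9b_i/8\rceil\}$. End the sequence with $b_I=k$. Define
$$\gamma_i=\beta\ \ (i<I),\qquad\gamma_I=(1-1/k)^{k-1},\qquad\theta_i=\frac{\gamma_i}{(1-\beta)b_i}.$$
Then $1/4\le\gamma_i\le1/2$, $\;1/3\le\theta_ib_i\le1$, and $b_{i+1}\le2b_i$ for $i\ge1$. Every integer $j\in(b_{i-1},b_i]$ satisfies $j\ge8b_i/9$. We omit the subscript $i$ when the scale is clear.

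▶ **Lemma 6.** *Let $j\in(b_{i-1},b_i]$ be an integer, $h(u)=1-(1-u)^j$, and $a(u)=\gamma\min\{1,u/\theta\}$. For all $u\in[0,1]$,*
$$\text{(i)}\ \ h(u)\ge a(u),\qquad\text{(ii)}\ \ h(u)-a(u)+\frac{\gamma}{j\max\{u,\theta\}}\ge1-\beta.$$

**Proof.** Since $h$ is concave and increasing, (i) follows from $h(\theta)\ge\gamma$. If $j=k$, then $\theta\le1/k$, so $h(\theta)\ge k\theta\,h(1/k)=\gamma$. If $j<k$, put $z=\beta/(1-\beta)\ge1/3$. The function $\ln(1+z)/z$ is decreasing, and $3\ln(4/3)<8/9$. Thus $j\theta\ge8z/9\ge\ln(1+z)$, and $h(\theta)\ge1-e^{-j\theta}\ge\beta$.

For (ii), first let $u\ge\theta$. If $j<k$, the claim is $ju(1-u)^j\le\beta$. The left side has maximum $(1-\frac1{j+1})^{j+1}\le\beta$. If $j=k$, substituting $\beta=\gamma(1-1/k)$ turns the claim into $(1-u)^k\le\gamma(1-u)/(ku)$. This holds because $ku(1-u)^{k-1}$ has maximum $\gamma$.

On $[0,\theta]$, the left side of (ii) is concave, so it remains to check $u=0$. There it equals $(1-\beta)b_i/j\ge1-\beta$. ◀

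**The algorithm.** Scale $i$ maintains a distribution $\mu_i$ over sets, initially concentrated on $\emptyset$. It also maintains a sparse vector $u_i\in[0,1]^n$, initially zero. Define
$$W_i(S)=\sum_{x\in S}\frac1{\max\{u_i(x),\theta_i\}},\qquad A_i=\sum_x\min\{1,u_i(x)/\theta_i\}.$$
A set $S$ is *heavy at scale $i$* if $W_i(S)>A_i+\varepsilon v$. Its *cost* $\kappa(S)$ is the sum of $\theta_i(W_i(S)+v)$ over the scales at which it is heavy.

To *update* scale $i$ with $S$, put $\eta=\varepsilon\theta_i/36$ and set
$$\mu_i\leftarrow(1-\eta)\mu_i+\eta\,\delta_S,\qquad u_i\leftarrow(1-\eta)u_i+\eta\mathbf 1_S,$$
where $\delta_S$ is the point mass at $S$. Then round each entry of $u_i$ down to a multiple of $\zeta=\varepsilon\eta\theta_i/(24n)$. The list of IDs used in updates determines $\mu_i$, and we always have $\mathbb P_{S\sim\mu_i}[x\in S]\ge u_i(x)$.

Let $G=\lceil\log_2(1/\varepsilon)\rceil$ and $\ell=\lfloor\varepsilon m/G\rfloor$. If $\ell=0$, we store the input in $\tilde O(v/\varepsilon)$ space and solve it exactly. Otherwise we run Algorithm 1, with $B$ as in Lemma 7 below.

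**Algorithm 1** FILTER.

1. For each of the first $G\ell$ sets, update every scale at which it is heavy.
2. For each $g\in[G]$, independently pick $t_g$ uniformly from $\{(g-1)\ell,\dots,g\ell-1\}$. After $t_g$ sets, make a frozen copy of all scales.
3. Each copy examines every later set $S$. For each $i$ such that $S$ is heavy at some scale $i'\le i+1$, it stores at scale $i$ the ID of $S$ and the *trace* $\{x\in S:u_i(x)\le4\theta_i\ln(1/\varepsilon)\}$. Discard the copy if the total cost of the examined sets exceeds $4GB/\varepsilon$.
4. A *candidate* consists of a surviving copy, a scale $i$, a number $j\in\{0,\dots,k\}$, and at most $k-j$ sets stored at scale $i$. Its solution is these sets together with $j$ independent draws from $\mu_i$. If $U$ is the union of their traces, its score is $|U|+\sum_{x\notin U}\big(1-(1-u_i(x))^j\big)$, with $0^0=1$.
5. Return the candidate with the highest score, or score 0 if there is none.

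A score never exceeds the expected coverage of its solution, whatever the value of $v$. From now on, assume $v\ge\mathrm{OPT}$.

▶ **Lemma 7.** *We always have $A_i\le4v$. The costs of the sets in Step 1, evaluated on arrival, sum to at most some $B=O(v\varepsilon^{-2}\log^2k)$.*

**Proof.** By Lemma 6(i), $\gamma A$ is at most the expected coverage of $b_i\le k$ draws from $\mu_i$. So $A\le4v$.

Let $\psi(z)=z$ for $z\le1$ and $\psi(z)=1+\ln z$ for $z>1$. The potential $\Psi(u)=\sum_x\psi(u(x)/\theta)$ is concave, with partial derivatives $1/\max\{u(x),\theta\}$. It starts at 0 and never exceeds $(1+\ln(1/\theta))A\le4v(1+\ln3k)$.

Consider an update with $S$. Write $W=W(S)$ and $\sigma=\varepsilon/36$, and let $u'$ be the new vector before rounding. Each $\max\{u(x),\theta\}$ changes by a factor in $[1-\sigma,1+\sigma]$. By concavity,
$$\Psi(u')-\Psi(u)\ge\eta\sum_x\frac{\mathbf 1_S(x)-u(x)}{\max\{u'(x),\theta\}}\ge\eta\big((1-\sigma)W-(1+2\sigma)A\big)\ge\eta(W-A-3\sigma W).$$
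As $S$ is heavy, $W+v\le(W-A)+5v\le6(W-A)/\varepsilon$. The gain is therefore at least $\eta\varepsilon(W+v)/12$. Rounding loses at most $n\zeta/\theta=\eta\varepsilon/24$, which leaves at least $\varepsilon^2\theta(W+v)/864$. Summing over updates and scales proves the lemma. ◀

**Approximation factor.** The central step holds for any frozen state.

▶ **Lemma 8.** *Suppose a copy survives, and let $\mathcal O$ be a collection of at most $k$ sets that it examined. Then some candidate has score at least $c_k|\bigcup\mathcal O|-2\varepsilon v$.*

**Proof.** Pad $\mathcal O$ to $k$ members with empty sets, which are never heavy. Let $\mathcal Q_i$ contain the members that are heavy at no scale up to $i$, and let $\mathcal Q_{I+1}=\mathcal Q_I$. If $\mathcal Q_1$ is empty, then all members are stored whole at scale 1, since $4\theta_1\ln(1/\varepsilon)\ge1$. In that case take $j=0$.

Otherwise, let $i\ge1$ be least with $|\mathcal Q_{i+1}|\le b_i$. Then $|\mathcal Q_i|>b_{i-1}$. Choose $\mathcal Q_{i+1}\subseteq\mathcal Q\subseteq\mathcal Q_i$ of size $j=\min\{|\mathcal Q_i|,b_i\}\in(b_{i-1},b_i]$. The $k-j$ members of $\mathcal P=\mathcal O\setminus\mathcal Q$ are all stored at scale $i$, so they define a candidate.

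Let $f(x)=1$ for $x\in\bigcup\mathcal P$, and $f(x)=h(u(x))$ otherwise. None of the $j$ members of $\mathcal Q$ is heavy at scale $i$, so
$$\sum_{x\in\bigcup\mathcal Q}\frac{\gamma}{j\max\{u(x),\theta\}}\le\gamma(A+\varepsilon v)\le\sum_xa(u(x))+\varepsilon v.$$
Consequently,
$$\sum_xf(x)+\varepsilon v\ge\sum_x\left(f(x)-a(u(x))+\frac{\gamma\,\mathbf 1[x\in\bigcup\mathcal Q]}{j\max\{u(x),\theta\}}\right).$$
There are three kinds of term on the right.

- If $x\in\bigcup\mathcal P$, then $j<k$ and $\gamma=\beta$, so the term is at least $1-\beta$.
- For any other $x\in\bigcup\mathcal Q$, it is at least $1-\beta$ by Lemma 6(ii).
- All remaining terms are nonnegative by Lemma 6(i).

Thus $\sum_xf(x)\ge c_k|\bigcup\mathcal O|-\varepsilon v$. The score differs from $\sum_xf(x)$ only on elements of $\bigcup\mathcal P$ omitted from the traces. There are at most $v$ of these. Since $j\theta\ge8/27>1/4$, each loses $(1-u(x))^j\le\varepsilon$. ◀

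Next we show that some copy is likely to survive. Let $K_t$ be the total cost of the sets after position $t$, evaluated in the state after $t$ sets. It is determined by the first $t$ sets. Given these, the next set has expected cost $K_t/(m-t)\ge K_t/m$.

Condition on the first $(g-1)\ell$ sets and on $t_1,\dots,t_{g-1}$. This determines which of the earlier copies are discarded. By Lemma 7,
$$\mathbb EK_{t_g}\le mB/\ell\le2GB/\varepsilon,$$
so copy $g$ is discarded with conditional probability at most $1/2$. All copies are therefore discarded with probability at most $2^{-G}\le\varepsilon$.

Let $\mathcal O$ contain the sets of a fixed optimal solution that arrive after position $G\ell\le\varepsilon m$. Then $\mathbb E|\bigcup\mathcal O|\ge(1-\varepsilon)\mathrm{OPT}$, and Lemma 8 gives $\mathbb EZ\ge c_k\mathrm{OPT}-4\varepsilon v$.

**Space consumption.** An element entering the support of $u_i$ contributes 1 to the cost of that update. A heavy set costs at least $v/(3k)$. So the vectors have $\tilde O(v\varepsilon^{-2})$ nonzero entries, each of $\tilde O(1)$ bits, and we store $\tilde O(k\varepsilon^{-3})$ IDs in total.

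The trace of $S$ at scale $i$ has at most $4\ln(1/\varepsilon)\,\theta_iW_i(S)$ elements. If $S$ is heavy at scale $i$, then $\theta_iW_i(S)\le\kappa(S)$. Otherwise $W_i(S)\le5v$, and $S$ is heavy at some $i'\le i+1$. Then $\theta_i\le2/b_{i'}\le6\theta_{i'}$, which gives $\theta_iW_i(S)\le30\kappa(S)$. The traces thus occupy $\tilde O(v\varepsilon^{-3})$ space. Buffering the current set takes $\tilde O(v)$ space.

Hence FILTER is a $(c_k,4\varepsilon)$-subroutine with $s(v)=\tilde O((v+k)\varepsilon^{-3})$. Applying Lemma 5 and rescaling $\varepsilon$ proves the first sentence of Theorem 1.

### 2.3 A polynomial-time algorithm

PACE accepts a set when its discounted gain exceeds a price, and the price rises when the budget is being spent too quickly. The discount follows distorted greedy algorithms [15], and the price follows dual methods for online allocation [1]. The leave-one-out argument is related to those in [12, 2].

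View the sets as arriving at independent uniform times $t_S\in[0,1)$. The algorithm needs only the values $\lfloor kt_S\rfloor$. It simulates them by drawing $m$ such values in advance and keeping their $k$ counts.

Let $C_t$ be the covered elements and $N_t$ the number of accepted sets just before time $t$. Writing $z_+=\max\{z,0\}$, put
$$\eta=vk^{-3/2},\qquad g(t)=(1-1/k)^{k-\lfloor kt\rfloor},\qquad\lambda_t=\eta\,(N_t-\lfloor kt\rfloor)_+.$$
The *surplus* $\sigma_t(S)$ is $(g(t)|S\setminus C_t|-\lambda_t)_+$ if $N_t<k$, and 0 otherwise. PACE accepts $S$ exactly when $\sigma_{t_S}(S)>0$. Its score $Z$ is its final coverage. When $v\ge\mathrm{OPT}$, it uses $\tilde O(v+k)$ space.

**Proof of Theorem 2.** Fix a set $O$ and the times of all other sets. Let $\sigma_t^-$ be the surplus of $O$ at time $t$ in the run without $O$. Then $\sigma_{t_O}(O)=\sigma^-_{t_O}$. Also $\sigma_t(O)\le\sigma_t^-$ for all $t$, because the two runs agree unless $O$ is accepted, after which its surplus is zero. Averaging over $t_O$ gives
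$$\mathbb E\,\sigma_{t_O}(O)\ge\mathbb E\int_0^1\sigma_t(O)\,dt.$$
Let $T$ be the time of the $k$th acceptance, or 1 if there is none. Summing over an optimal solution,
$$\mathbb E\sum_{S\text{ accepted}}\big(g(t_S)|S\setminus C_{t_S}|-\lambda_{t_S}\big)\ge\mathbb E\int_0^T\big(g(t)(\mathrm{OPT}-|C_t|)-k\lambda_t\big)\,dt.$$
Since $g(t)\le e^{t-1}$, an element first covered at time $t$ satisfies $g(t)+\int_t^Tg\le1$. Rearranging therefore yields
$$\mathbb EZ\ge\mathbb E\left[\mathrm{OPT}\int_0^Tg+\sum_{S\text{ accepted}}\lambda_{t_S}-k\int_0^T\lambda_t\,dt\right].\tag{2}$$
Put $D=1-T$. As $\int_0^1g=(1-1/k)c_k$, we have $\int_0^Tg\ge1-1/e-1/k-D$.

For the price terms, consider $\Phi=\frac\eta2(N_t-kt)_+^2$. An acceptance raises $\Phi$ by at most $\lambda_t+\eta/2$. Between acceptances, $\Phi'\le-k\lambda_t+k\eta$. Moreover, $\Phi$ starts at 0 and equals $\eta k^2D^2/2$ once time $T$ has been processed. So the price terms in (2) total at least $\eta k^2D^2/2-3k\eta/2$.

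Finally, $\eta k^2D^2/2-Dv\ge-v^2/(2\eta k^2)$. For $v\ge\mathrm{OPT}$ we obtain
$$\mathbb EZ\ge(1-1/e)\mathrm{OPT}-\frac vk-\frac{v^2}{2\eta k^2}-\frac{3k\eta}2\ge(1-1/e)\mathrm{OPT}-\frac{3v}{\sqrt k}.$$
Lemma 5 completes the proof. ◀

## 3 Tight Bounds for Edge-Streaming

### 3.1 Hardness

We need a variant of the needle lower bound of Braverman et al. [7], and we follow their information-theoretic approach. Our background labels must be distinct, so we give a full proof.

Draw distinct labels $y,x_1,\dots,x_\ell$ uniformly from a set of at least $2\ell+1$ labels. The *plain stream* is $x_1,\dots,x_\ell$. The *planted stream* replaces each entry by $y$ independently with probability $\rho\le1/2$.

▶ **Lemma 9.** *Consider a $p$-pass, $s$-bit algorithm whose transitions may depend on the pass and position. For any event $E$ determined by $y$ and the algorithm's output,*
$$\mathbb P_{\rm planted}[E]\le2\,\mathbb P_{\rm plain}[E]+64ps(\rho^2\ell+\rho).$$

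**Proof.** By averaging, assume the algorithm is deterministic. Write $H(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, and measure divergence and information in nats. We use the standard bound $H(P,Q)\le\mathrm{KL}(P\|Q)$. Also, $\ln z\le z-1$ gives
$$\mathrm{KL}\Big(P\,\Big\|\,\frac{P+Q}2\Big)\le\sum\frac{P(P-Q)}{P+Q}=\frac12\sum\frac{(P-Q)^2}{P+Q}\le H(P,Q).\tag{3}$$

Generate the streams as follows. Draw a table $\mathcal L$ of distinct labels, consisting of $y$ and two labels $x_{i,0},x_{i,1}$ for each position $i$. Draw independent uniform bits $\xi_i$, and set $x_i=x_{i,\xi_i}$. Let $T$ contain each position independently with probability $2\rho$. The planted stream replaces each position of $T$ by $y$ with probability $1/2$.

Fix $\mathcal L$ and $T$, and cut the stream into segments just before each position of $T$. The transcript $\Pi$ lists the memory states at all cuts and at the end of the stream, in every pass. Let $P$ and $P'$ be its plain and planted distributions. Let $P^{a\to z}$ be its plain distribution when position $a$ is forced to carry $z$.

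The event $\Pi=\pi$ imposes a separate condition on each segment. The segments are independent, and each contains at most one position of $T$. So, on the support of $P$,
$$\frac{P'(\pi)}{P(\pi)}=\prod_{a\in T}\frac{P(\pi)+P^{a\to y}(\pi)}{2P(\pi)}.$$
Taking logarithms and applying (3), we get $H(P,P')\le\mathrm{KL}(P\|P')\le\sum_{a\in T}H(P,P^{a\to y})$.

Now average over $\mathcal L$. The distribution $P$ is the mean of $P^{a\to x_{a,0}}$ and $P^{a\to x_{a,1}}$. The labels $x_{a,0},x_{a,1},y$ are exchangeable given the rest of $\mathcal L$. Convexity of $H$, followed by the triangle inequality for $\sqrt H$, gives
$$\mathbb E\,H(P,P^{a\to y})\le\mathbb E\,H(P^{a\to x_{a,0}},P^{a\to x_{a,1}})\le2\sum_{i=0}^1\mathbb E\,H(P^{a\to x_{a,i}},P)\le4I(\xi_a;\Pi\mid\mathcal L).$$
Information is measured on the plain stream. Let $M_b$ list the states after position $b$ in all passes. If $[a,b]$ is a segment, then $\Pi$ is determined by $\mathcal L,\xi_{<a},\xi_{>b},M_b,M_\ell$. Hence
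$$I(\xi_a;\Pi\mid\mathcal L)\le J(a,b):=I(\xi_a;M_b,M_\ell\mid\mathcal L,\xi_{<a},\xi_{>b}).$$
The quantity $J(a,b)$ does not depend on $T$, and the chain rule gives $\sum_{a\le b}J(a,b)\le2ps$ for each $b$.

The probability that $a\in T$ and its segment ends at $b$ is at most $4\rho^2$ for $b<\ell$, and at most $2\rho$ for $b=\ell$. Therefore $\mathbb E\,H(P,P')\le8ps(4\rho^2\ell+2\rho)$. The lemma follows from $P'(E)\le2P(E)+2H(P,P')$. ◀

**Proof of Theorem 3.** Put $\ell=\lfloor m/3\rfloor$, $t=40/\alpha$ and $\rho=t/\ell$. The bound on $k$ ensures $k\rho\le1/4$ and $2k/\ell\le\alpha/12$.

Draw distinct random IDs $y_1,\dots,y_k,x_1,\dots,x_\ell\in[m]$. Independently for each position $i$, use the ID $y_g$ with probability $\rho$ for each $g$, and otherwise use $x_i$. Pair this ID with the element $\sigma(i)$, where $\sigma$ is a random permutation of $[\ell]$. The edges are distinct and exchangeable, so their order is uniform given the instance.

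The sets are disjoint. The sets $y_1,\dots,y_k$ have a binomial total size with mean $kt$, which is at least $kt/2$ with probability 0.9 by Chebyshev's inequality. So the output covers at least $20k$ elements with probability at least 0.8.

By symmetry, each $y_g$ is output with the same probability $q$. All other sets have size at most 1, so $kq\ge0.8$. The size $Y$ of set $y_g$ satisfies $\mathbb E(Y-2t)_+\le\mathbb E(Y-t)^2/(4t)\le1/4$. Bounding the expected coverage therefore gives $16k\le k+k(2tq+1/4)$. Together,
$$q\ge\max\{\alpha/6,\ 0.8/k\}.$$

Now condition on $\sigma$, on $y_2,\dots,y_k$, and on the positions of these IDs. The remaining positions form a planted stream of length at most $\ell$ and rate at most $2\rho$, over $m-k+1\ge2\ell+1$ labels. On the corresponding plain stream, $y_1$ is uniform among more than $\ell$ unseen labels, so it is output with probability at most $k/\ell$. Lemma 9 gives
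$$q\le2k/\ell+O(pst^2/\ell).$$
Since $2k/\ell\le q/2$, we conclude that $ps=\Omega(q\alpha^2m)$, as required.

For estimation with $k=1$, apply Lemma 9 to the event that the estimate exceeds 1. Its planted probability is at least 0.8, and its plain probability is at most 0.1. ◀

**Proof of the lower bound in Theorem 1.** We use the random partitions of [19]. Take a sufficiently large $n=O(k\varepsilon^{-2}\log m)$. By Hoeffding's inequality and a union bound, there are $2m+1$ partitions of $[n]$ into $k$ parts such that any $k$ parts from distinct partitions cover at most $(c_k+\varepsilon/4)n$ elements.

Label these partitions, and take a planted stream with $\ell=m$ and $\rho=k\ln(4k/\varepsilon)/m$. At each position, present a uniformly random part of the named partition. Assign IDs by a random permutation. This is a random-arrival set stream.

With probability at least $1-\varepsilon/4$, every part of partition $y$ appears, and then $\mathrm{OPT}=n$. An algorithm with expected factor $c_k+\varepsilon$ must therefore output a set labelled $y$ with probability at least $\varepsilon/2$. A second pass recovers the labels of the output using $O(k\log m)$ extra bits. On the plain stream, these include $y$ with probability at most $k/m$. Lemma 9 now gives $s=\Omega(m)$. ◀

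### 3.2 A matching algorithm

We now prove Theorem 4. Capping element frequencies is an idea of Bateni et al. [4], and combining set sampling with heavy hitters is due to Indyk and Vakilian [16]. The saving comes from choosing the cap, sampling rate and size threshold together.

Let $\Lambda=\Theta(\log(mn))$ be a power of two with a sufficiently large leading constant. Put $a=\alpha\Lambda^2$ and $B=a^3m+a^2m/k+k/a$. If $a\ge1$ or $k\ge am$, the $\tilde O(m)$-space algorithm of [4] suffices. Otherwise we obtain a factor of $\Omega(a/\Lambda)\ge\alpha$ in $\tilde O(B)$ space.

**Samples and scores.** Replace every element by $L=\lceil\Lambda^4k/a\rceil$ copies, so that $\mathrm{OPT}\ge L$. All element samples below are $\Lambda k$-wise independent. Apply (1) with moment $\Lambda r/4$ and take a union bound. With high probability, in every sample of rate $\nu$ that we use, any $r\le k$ sets with coverage $D$ have sampled coverage in $[\nu D/2-\Lambda r,\ 2\nu D+\Lambda r]$.

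Each procedure below stores some edges from such a sample. If the stored edges of $r\le k$ sets cover $Y$ elements, give these sets the score $(Y-\Lambda r)/(2\nu)$. This is a lower bound on their true coverage, and we output the collection with the highest score. It suffices to obtain a score of $\Omega(a\,\mathrm{OPT}/\Lambda)$ with constant probability, since we can run independent repetitions in parallel.

We run both cases below for every rate $\nu=2^{-i}\ge1/n$. Consider the rate with $\nu\,\mathrm{OPT}\in[L,2L)$. Its sampled instance has optimum $V\in[L/4,5L]$. Let $d_x$ be the number of sets containing a sampled element $x$, and let $\Delta=\lceil am/k\rceil\in[2,2am/k]$.

**Case 1: $\sum_x\min\{d_x,\Delta\}\ge\Delta V/2$.** Draw $k\lceil1/a\rceil$ independent uniform IDs. Store one edge for each element that they cover, up to $L$ edges. Element $x$ is covered with probability at least $\frac12\min\{1,d_x/\Delta\}$, so their coverage $Y$ has $\mathbb EY\ge V/4$.

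Let $Y_{-i}$ be the coverage without draw $i$. Each set has at most $V$ elements, so the Efron–Stein inequality gives $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_{-i})^2\le V\,\mathbb EY$. By Paley–Zygmund, $Y\ge V/8$ with probability at least $1/20$. In that event some $k$ of the sets have stored coverage at least $aV/16$, which gives a score of $\Omega(a\,\mathrm{OPT})$.

**Case 2: $\sum_x\min\{d_x,\Delta\}<\Delta V/2$.** We *admit* edges as follows. Maintain a Misra–Gries summary [20], with $5L$ counters, of the elements of the admitted edges. Admit an edge exactly when its element's estimated count is below $\Delta$.

If $E$ edges are admitted, the summary never overestimates, and underestimates by at most $E/V$. Each element thus has at most $\Delta+E/V$ admitted edges. Hence $E\le(1+\frac E{V\Delta})\Delta V/2$, which gives $E\le\Delta V$. So each element has at most $2\Delta$ admitted edges. Only elements with $d_x>\Delta$ lose edges, and there are fewer than $V/2$ of them. The admitted instance therefore has optimum at least $V/2$.

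From now on, sizes refer to admitted edges. Define $\phi(z)=\min\{z,z^2\}$ and $F(\tau)=\sum_S\phi(|S|/\tau)$.

▷ **Claim 10.** There are a power of two $\tau\ge aV/(16\Lambda k)$, numbers $D\le M$, and $M$ sets with designated $\tau$-element subsets, such that each element lies in at most $D$ designated subsets. Moreover, with $\mu=\max\{1,aV/(\Lambda\tau)\}$ and $q_0=\mu/M$,
$$q_0\le1,\qquad q_0D\le4,\qquad q_0F(\tau)\le16\Lambda B.$$

*Proof.* Partition the coverage of an optimal solution among its sets. Parts smaller than $V/(4k)$ contribute at most $V/4$. So, for some power of two $z\ge V/(8k)$, there are $j\le k$ parts with sizes in $[z,2z)$ and $jz\ge V/\Lambda$. If $F(z)\le\Lambda a^2mj/k$, take $\tau=z$, $M=j$ and $D=1$. Then $q_0\le\max\{1/j,a\}$, and the claim follows.

Otherwise, group all nonempty sets by size in powers of two. There are at most $\Lambda/4$ classes, and $\phi(2w)\le4\phi(w)$. So some class $[\tau,2\tau)$, with $M$ sets, has $M\phi(\tau/z)\ge F(z)/\Lambda>a^2mj/k$. It follows that
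$$M\tau\ge\frac{a^2mV}{\Lambda k}\ge\frac{aV\Delta}{2\Lambda},\qquad M\tau^2\ge\frac{a^2mVz}{\Lambda k}.$$
Designate any $\tau$ elements of each set in this class, and put $D=\min\{M,2\Delta\}$. The first inequality gives $q_0\le\max\{1/M,2/\Delta\}$, so $q_0\le1$ and $q_0D\le4$. The second, with $M\tau\le E\le2amV/k$, gives $\tau\ge az/(2\Lambda)\ge aV/(16\Lambda k)$.

Finally, $\phi(ww')\ge\phi(w)\phi(w')$, so $F(\tau)\le F(z)/\phi(\tau/z)\le\Lambda M$. Thus $q_0F(\tau)\le\Lambda\mu\le16\Lambda k$. ◁

Put $b=\Lambda^3B$. For all powers of two $q\in[1/m,1]$ and $\tau\in[\Lambda^2,5L]$, run the following procedure.

1. Keep each set with probability $q$, pairwise independently.
2. Track the sizes of the kept sets with CountSketch [11] in $\tilde O(b)$ space. With high probability, every estimate at every time has error at most $\|f\|_2/\sqrt b$, where $f$ is the size vector with its $b$ largest entries removed.
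3. Store an admitted edge of a kept set if the set's current estimate is at least $\tau/4$ and the element survives a further independent sample of rate $\Lambda^2/\tau$. Stop after $\Lambda^3b$ edges.

The total space is $\tilde O(B)$. Consider the run with $q\in[q_0,2q_0)$ and $\tau$ from Claim 10. This $\tau$ is in range because $\Lambda^3/64\le\tau\le V$. Shrink each designated subset to $\tau/2$ elements that avoid its set's first $\tau/2$ admitted edges.

Let $R$ count the kept sets among the $M$, and let $n_x$ count their designated subsets that contain $x$. Pairwise independence gives
$$\mathbb ER\in[\mu,2\mu),\qquad\mathbb ER^2\le2(\mathbb ER)^2,\qquad\mathbb E\sum_xn_x^2\le\frac{qM\tau}2(1+qD)\le9\mu\tau.$$
By Paley–Zygmund and Markov, the following hold together with probability at least $1/8-3/100$:

- $\mu/2\le R\le200\mu$;
- $\sum_xn_x^2\le900\mu\tau$;
- the kept sets contribute at most $3200\Lambda B\le b/64$ to $F(\tau)$.

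The last condition means that at most $b$ kept sets exceed size $\tau$, and that the squared sizes of the others sum to at most $\tau^2b/64$. So the sketch error is at most $\tau/8$, and every designated edge of a kept set passes the size test. Only sets of size at least $\tau/8$ can pass this test, and their total size is at most $\tau b/8$. By Markov, the storage limit is reached with probability at most $1/\Lambda$.

By Cauchy–Schwarz, the kept designated subsets cover at least $(R\tau/2)^2/\sum_xn_x^2=\Omega(\mu\tau)$ elements. Since $\mu\le16k$, some $r=\min\{R,k\}=O(\mu)$ of them still cover $\Omega(\mu\tau)$ elements. By Chebyshev, $\Omega(\Lambda^2\mu)$ of these survive the further sample with probability at least 0.9, which dominates the penalty $\Lambda r$. The overall sampling rate is $\nu\Lambda^2/\tau$, so the score is $\Omega(\mu\tau/\nu)=\Omega(a\,\mathrm{OPT}/\Lambda)$. This proves Theorem 4. ◀

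## References

1. S. Agrawal and N. Devanur. Fast algorithms for online stochastic convex programming. In *SODA*, 2015.
2. S. Agrawal, M. Shadravan, and C. Stein. Submodular secretary problem with shortlists. In *ITCS*, 2019.
3. H. Aziz, E. Elkind, S. Huang, M. Lackner, L. Sánchez-Fernández, and P. Skowron. On the complexity of extended and proportional justified representation. In *AAAI*, 2018.
4. M. Bateni, H. Esfandiari, and V. Mirrokni. Almost optimal streaming algorithms for coverage problems. In *SPAA*, 2017.
5. M. Bellare and J. Rompel. Randomness-efficient oblivious sampling. In *FOCS*, 1994.
6. A. Bernstein. Improved bounds for matching in random-order streams. In *ICALP*, 2020.
7. M. Braverman, S. Garg, Q. Li, S. Wang, D. Woodruff, and J. Zhang. A new information complexity measure for multi-pass streaming with applications. In *STOC*, 2024. arXiv:2403.20283.
8. N. Buchbinder, M. Feldman, S. Liu, and S. Sarkar. Semi-streaming algorithms for submodular maximization under random arrival order, 2026. arXiv:2605.14296.
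9. A. Chakrabarti, G. Cormode, and A. McGregor. Robust lower bounds for communication and stream computation. In *STOC*, 2008.
10. A. Chakrabarti, A. McGregor, and A. Wirth. Improved algorithms for maximum coverage in dynamic and random order streams. In *ESA*, 2024. arXiv:2403.14087.
11. M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.
12. N. Devanur, K. Jain, and R. Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. In *SODA*, 2013.
13. M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. In *STOC*, 2020.
14. Y. Filmus and J. Ward. The power of local search: Maximum coverage over a matroid. In *STACS*, 2012.
15. C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In *ICML*, 2019.
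16. P. Indyk and A. Vakilian. Tight trade-offs for the maximum k-coverage problem in the general streaming model. In *PODS*, 2019.
17. P. Liu, A. Rubinstein, J. Vondrák, and J. Zhao. Cardinality constrained submodular maximization for random streams. In *NeurIPS*, 2021.
18. S. Lovett and J. Zhang. Streaming lower bounds and asymmetric set-disjointness. In *FOCS*, 2023.
19. A. McGregor and H. T. Vu. Better streaming algorithms for the maximum coverage problem. *Theory of Computing Systems*, 63:1595–1619, 2019.
20. J. Misra and D. Gries. Finding repeated elements. *Science of Computer Programming*, 2(2):143–152, 1982.
21. R. Warneke, F. Choudhury, and A. Wirth. Maximum coverage in random-arrival streams. In *ESA*, 2023.
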